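\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\matousek}{Matou\v{s}ek}
\newcommand{\gartner}{G\"artner}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Realizability of Quadratic \matousek{} Unique Sink Orientations is $\ER$-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \matousek{} Unique Sink Orientations (USOs) are the cube orientations whose outmap is a triangular linear map over $GF(2)$. Weber and \gartner{} showed that such a USO is realizable by a P-matrix linear complementarity problem exactly if its $3$-dimensional faces satisfy the Holt-Klee condition. We show that degree one is the limit for results of this kind: for triangular outmaps of degree two, given by their polynomials, deciding realizability is hard for the existential theory of the reals. This holds even if the USO satisfies the Holt-Klee condition on every face, each dimension is influenced by at most four others, and fixing the first two coordinates always leaves a realizable USO of degree one. Our construction also yields minimal non-realizable USOs of degree two in arbitrarily high dimension, and realizable ones of dimension $n$ for which every rational realization needs $2^{\Omega(n)}$ bits.
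\end{abstract}

\section{Introduction}

A \emph{Unique Sink Orientation (USO)} directs the edges of the $n$-cube so that each face has a single sink~\cite{sw01}. Every non-degenerate instance of the \emph{P-matrix linear complementarity problem (P-LCP)} defines a USO whose sink is the solution~\cite{sw78}, and the USOs obtained in this way are called \emph{realizable}. They form a tiny fraction of all USOs, so one would like to describe them combinatorially. The best-known necessary condition is the \emph{Holt-Klee condition}~\cite{gmr08,hk99}. It is insufficient from dimension four on~\cite{morris02}, and counting shows that it is far from sufficient in high dimension~\cite{develin04,fgks14}.

The situation is much better for the \emph{\matousek{} USOs}, which come from lower bounds for the Random Facet algorithm~\cite{gaertner02,matousek94}. Their outmaps are triangular linear maps over $GF(2)$. Weber and \gartner{}~\cite{wg21} proved that in this class the only obstructions to realizability are two $3$-dimensional faces, both violating the Holt-Klee condition, and they realized all remaining members explicitly; see also~\cite{gww25}. It is natural to ask how far this extends to triangular outmaps of higher degree. The counting arguments give no answer for degree two. There are only $2^{O(n^3)}$ such \emph{quadratic \matousek{} USOs}, while there are $2^{\Theta(n^3)}$ realizable USOs~\cite{fgks14}.

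We show that every part of the characterization fails at degree two. Our main result, Theorem~\ref{thm:main}, is that deciding realizability of a quadratic \matousek{} USO, given by its polynomials, is $\ER$-hard. So there is no polynomial-time criterion unless $\mathrm{P}=\ER$, and there are no efficiently checkable certificates of realizability unless $\mathrm{NP}=\ER$. The hard instances are very close to the linear case: fixing the first two coordinates splits each of them into four realizable USOs of degree one. They satisfy the Holt-Klee condition on all faces. For any fixed $\gamma\in(0,1)$, we can also make all their faces of dimension at most $n^{1-\gamma}$ realizable. The same instances show hardness of realizability by a symmetric P-LCP, and by a linear program over a combinatorial cube. Two unconditional results follow as well. No finite list of forbidden faces describes realizability in degree two (Theorem~\ref{thm:minimal}), and rational realizations may need exponentially many bits (Theorem~\ref{thm:bits}).

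The closest earlier hardness result is due to Borzechowski, Haslebacher, Hoang, Schnider, and Weber~\cite{bhhsw26}. They show that realizability of USOs of two-dimensional \emph{grids}, by generalized P-LCPs, is $\ER$-hard. These grids have sides of unbounded length, and the proof uses their correspondence with line arrangements. For cubes, \gartner{} and Thomas~\cite{gt15} showed that if the outmap is given by an arbitrary circuit, then even the USO property is coNP-complete. No such difficulty is hidden in our encoding: our orientations are acyclic USOs by construction, and each dimension is described by a table of at most $16$ bits.

In our proof, two dimensions span a square. In any realization, each further dimension defines a line in the plane of this square. We find a quadratic polynomial in four variables that forces two such lines to cross the line through a side of the square in a prescribed order. Comparisons along the four sides are then enough to simulate arithmetic, which lets us reduce from Mn\"ev's theorem.

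\section{Preliminaries}

\subsection{Unique Sink Orientations}

\paragraph{Outmaps.} The vertices of the $n$-cube are the vectors $x\in\{0,1\}^n$. A \emph{face} is obtained by fixing some coordinates, and it is \emph{spanned} by the other dimensions. We describe an orientation by its \emph{outmap} $o:\{0,1\}^n\to\{0,1\}^n$, where $o(x)_i=1$ means that the edge at $x$ in dimension $i$ leaves $x$. In a USO, every face has a unique sink and also a unique source~\cite{sw01}.

\paragraph{\matousek{} USOs of higher degree.} A \emph{\matousek{} USO of degree $d$} is an orientation of the form
\[
o(x)_i=x_i\oplus f_i(x_1,\dots,x_{i-1}),\qquad i\in[n],
\]
where each $f_i$ is a polynomial over $GF(2)$ of degree at most $d$. For $d=2$ we call it \emph{quadratic}. Dimension $j$ \emph{influences} dimension $i$ if $f_i$ depends on $x_j$.

Faces of such an orientation have the same form and degree bound. The system $o(x)=0$ is triangular, so every face has a unique sink. In each face, all edges of the first spanning dimension point the same way, so the orientation is acyclic.

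For $d=1$ these are, up to the order of the dimensions, the \emph{\matousek{}-type USOs} of~\cite{wg21}. We use the following result.

\begin{theorem}[Weber and \gartner{}~\cite{wg21}]\label{thm:wg}
A \matousek{} USO of degree one is realizable if and only if its influence relation is the proper ancestor relation of a rooted forest on $[n]$.
\end{theorem}

\paragraph{The Holt-Klee condition.} A USO is \emph{Holt-Klee} if every face of dimension $d$ contains $d$ internally disjoint directed paths from its source to its sink. It is \emph{strongly Holt-Klee} if this remains true after reversing all edges in any set of dimensions. Realizable USOs are strongly Holt-Klee~\cite{gmr08}; see also~\cite[Section~2]{fgks14}.

\subsection{Realizations}

\paragraph{The P-LCP.} A \emph{P-matrix} is a square matrix whose principal minors are all positive. Let $M\in\R^{n\times n}$ be a P-matrix and $q\in\R^n$. For each vertex $x$, the system $w-Mz=q$ has a unique \emph{candidate solution} with $z_i=0$ whenever $x_i=0$, and $w_i=0$ whenever $x_i=1$. The $n$ remaining variables are \emph{basic} at $x$. If no basic variable is ever zero, then $(M,q)$ \emph{realizes} the USO in which $o(x)_i=1$ exactly if the $i$-th basic variable at $x$ is negative. Faces of realizable USOs are realizable~\cite{sw78}.

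It is convenient to substitute $v=-z$, so that the system reads $w+Mv=q$. Then $(M,q)$ realizes the USO with polynomials $f_1,\dots,f_n$ if and only if, for all $x$ and $i$,
\begin{equation}\label{eq:signs}
\text{the basic one of $w_i(x),v_i(x)$ has sign $(-1)^{f_i(x)}$.}
\end{equation}

\paragraph{Triangular realizations.} We call $(M,q)$ \emph{triangular} if $M$ is lower triangular with ones on the diagonal. Such an $M$ is a P-matrix. The candidate solutions are $w_i=(1-x_i)u_i$ and $v_i=x_iu_i$, where
\[
u_i(x)=q_i-\sum_{j<i}M_{ij}\,x_ju_j(x).
\]

\begin{observation}\label{obs:triangular}
Let $u_1,\dots,u_n:\{0,1\}^n\to\R\setminus\{0\}$, and assume that each $u_i$ is a real linear combination of the constant $1$ and the functions $x_ju_j$ for $j<i$. Then the USO with $f_i(x)=1\Leftrightarrow u_i(x)<0$ has a triangular realization.
\end{observation}

\paragraph{Two subclasses.} A \emph{D-cube} is a USO realized with a symmetric positive definite $M$~\cite{ggl20}. An \emph{LP-orientation} is a USO induced by a linear function on a polytope that is a combinatorial cube. The LP-orientations are exactly the USOs realized by \emph{hidden-K matrices}; see~\cite[Section~2]{fgks14}. These are the P-matrices $M$ with $MX=Y$ for some matrices $X,Y$ that have non-positive off-diagonal entries and satisfy $r^TX+r'^TY>0$ for some vectors $r,r'\geq0$. In particular, both subclasses consist of realizable USOs.

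\begin{lemma}\label{lem:subclasses}
A USO with a triangular realization is a D-cube and an LP-orientation.
\end{lemma}
\begin{proof}
Let $(M,q)$ be a triangular realization. For $\delta>0$, let $\Delta=\mathrm{diag}(\delta,\delta^2,\dots,\delta^n)$ and $M'=M+\Delta^{-2}(M^T-I)\Delta^2$. As $\delta\to0$, we have $M'\to M$, so $(M',q)$ realizes the same USO for small $\delta$. So does $(M'',\Delta q)$ with $M''=\Delta M'\Delta^{-1}$, since this only scales the variables by positive factors.

The matrix $M''$ has unit diagonal, and $M''_{ij}=M''_{ji}=\delta^{i-j}M_{ij}$ for $i>j$. It is thus symmetric and tends to $I$, so it is positive definite for small $\delta$. Let $X=I-\frac1{2n}J$, where $J$ is the all-ones matrix. This matrix has positive column sums and negative off-diagonal entries. For small $\delta$, the off-diagonal entries of $M''X$ are negative too, so $M''$ is a hidden-K matrix.
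\end{proof}

\begin{remark}\label{rem:linear}
Realizable USOs of degree one have triangular realizations with entries in $\{0,\pm1,\pm2\}$. Indeed, let $A(i)$ be the set of proper ancestors of $i$ in the forest of Theorem~\ref{thm:wg}. This set is a chain, so telescoping gives
\[
u_i:=\prod_{j\in A(i)}(1-2x_j)=1-2\sum_{j\in A(i)}x_ju_j.
\]
A constant term in $f_i$ only changes the sign of $u_i$. For a path, this is Murty's matrix~\cite{murty78}. By Lemma~\ref{lem:subclasses}, all these USOs are D-cubes, which answers a question asked in~\cite{ww23}.
\end{remark}

\subsection{The Existential Theory of the Reals}

The class $\ER$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP. We reduce from the realizability of simple order types.

\begin{theorem}[Mn\"ev~\cite{mnev88}; see also~\cite{matousek14,shor91}]\label{thm:mnev}
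Given a set of ordered triples from $[N]$, it is $\ER$-hard to decide whether there are $N$ points in the plane such that every given triple forms a counterclockwise triangle.
\end{theorem}

\section{Comparison Systems}\label{sec:comparison}

An affine function $\ell=1+sx_1+tx_2$ with $s,t>-1$ has the following relative increments along the four sides of the square $\{0,1\}^2$:
\[
\rho_1=s,\qquad \rho_2=\frac{s}{1+t},\qquad \rho_3=t,\qquad \rho_4=\frac{t}{1+s}.
\]
To make this precise, we give each side $\sigma\in[4]$ \emph{local coordinates} $(\xi,\eta)$:
\[
\begin{array}{c|cccc}
\sigma&1&2&3&4\\\hline
(\xi,\eta)&(x_1,x_2)&(x_1,1-x_2)&(x_2,x_1)&(x_2,1-x_1)
\end{array}
\]
The side $\sigma$ is the one with $\eta=0$, and
\begin{equation}\label{eq:rho}
1+\rho_\sigma=\frac{\ell(\xi=1,\eta=0)}{\ell(\xi=0,\eta=0)}.
\end{equation}

\begin{definition}
A \emph{comparison system} $\Sigma$ consists of a finite set of \emph{points} and a list of \emph{comparisons} $a<_\sigma a'$, where $a,a'$ are points and $\sigma\in[4]$. A \emph{solution} places each point $a$ at some $(s_a,t_a)\in(-1,\infty)^2$ such that $\rho_\sigma(a)<\rho_\sigma(a')$ for every comparison $a<_\sigma a'$.
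\end{definition}

We want to simulate the following systems.

\begin{definition}
An \emph{arithmetic system} $\Gamma$ is a list of constraints on positive real variables. Each constraint has one of the forms
\begin{align}
X_1X_2&<X_3X_4,\label{eq:prod}\\
(1+X_1)(1+X_2)&<(1+X_3)(1+X_4),\label{eq:shift}\\
X_1+X_2&<X_3+X_4,\label{eq:sum}
\end{align}
where the four variables need not be distinct.
\end{definition}

A system of either kind is \emph{tightly solvable} if it has a sequence of solutions in which all coordinates tend to $2$. We need this notion because our quadratic polynomials will only be guaranteed to work for points close to $(2,2)$. Confining the variables to a tiny range is a known device in $\ER$-hardness proofs; see for example~\cite{ms21}.

\begin{lemma}\label{lem:arithmetic}
From an arithmetic system $\Gamma$, one can compute in polynomial time a comparison system $\Sigma$ that has a point $a_X$ for each variable $X$, such that:
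\begin{enumerate}
\item[(i)] for every solution of $\Sigma$, the values $X=s_{a_X}$ solve $\Gamma$;
\item[(ii)] if $\Gamma$ is tightly solvable, so is $\Sigma$.
\end{enumerate}
The numbers of points and comparisons of $\Sigma$ are linear in the number of variables and constraints of $\Gamma$.
\end{lemma}
\begin{proof}
We proceed in three steps. In each step we also extend a given sequence of solutions that tends to $2$.

\emph{Step 1: removing sums.} For a constraint~\eqref{eq:sum}, take new variables $E,Y,Y'$ and $Z_1,\dots,Z_6$. Write $\lambda=Y/E$ and $\mu=(1+Y')/(1+E)$, and consider the increasing maps
\[
S(X)=\lambda X,\qquad T(X)=\mu(1+X)-1.
\]
We replace the constraint by
\begin{align*}
T(X_1)&<Z_1,& S(Z_1)&<Z_2,& Z_2&<T(Z_3),& Z_3&<S(X_3),\\
S(X_2)&<Z_4,& T(Z_4)&<Z_5,& Z_5&<S(Z_6),& Z_6&<T(X_4).
\end{align*}
After clearing denominators, each of these has the form~\eqref{eq:prod} or~\eqref{eq:shift}. They imply
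\begin{equation}\label{eq:commutator}
S(T(X_1))<T(S(X_3))\quad\text{and}\quad T(S(X_2))<S(T(X_4)).
\end{equation}
We have $S(T(X))=\lambda\mu X+\lambda(\mu-1)$ and $T(S(X))=\lambda\mu X+\mu-1$. Hence, with $\theta=(1-1/\lambda)(1-1/\mu)$, condition~\eqref{eq:commutator} is equivalent to
\[
X_2-X_4<\theta<X_3-X_1,
\]
which implies~\eqref{eq:sum}.

Conversely, if~\eqref{eq:sum} holds, choose $\theta$ in this interval. As the $X_i$ tend to $2$, we have $\theta\to0$. Set $E=2$, and choose $Y,Y'$ such that $1-1/\lambda=\sqrt{|\theta|}$ and $1-1/\mu=\pm\sqrt{|\theta|}$, with the sign of $\theta$. Then $Y,Y'\to2$, and $S,T$ tend to the identity. By~\eqref{eq:commutator}, we can choose $Z_1$ slightly above $T(X_1)$, $Z_3$ slightly below $S(X_3)$, and $Z_2$ between $S(Z_1)$ and $T(Z_3)$. We choose $Z_4,Z_5,Z_6$ in the same way. All six values tend to $2$.

\emph{Step 2: products.} We introduce the points $a_X$, and assume for now that all points have positive coordinates. Each remaining constraint reads $F(X_1)F(X_2)<F(X_3)F(X_4)$, where $F(s)=s$ or $F(s)=1+s$. In both cases $F(s)=G(t)\cdot H(s,t)$ with positive factors and increasing $G$, namely
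\[
s=(1+t)\cdot\rho_2\qquad\text{and}\qquad 1+s=t\cdot\frac1{\rho_4}.
\]
We take four new points $p_i=(s_i,t_i)$ and require
\begin{gather*}
X_1<s_1,\qquad X_2<s_2,\qquad s_3<X_3,\qquad s_4<X_4,\\
t_1<t_4,\qquad t_2<t_3,\qquad H(p_1)<H(p_3),\qquad H(p_2)<H(p_4).
\end{gather*}
Here $X_i$ stands for $s_{a_{X_i}}$, so all eight requirements are comparisons. The second row implies $F(s_1)F(s_2)<F(s_3)F(s_4)$, and the first row then gives the constraint.

Conversely, assume that the constraint holds, and place each $a_X$ at $(X,2)$. Choose the $s_i$ according to the first row, so close to the $X_i$ that there is a number $\nu$ with
\[
F(s_2)/F(s_4)<\nu<F(s_3)/F(s_1).
\]
As the $X_i$ and $s_i$ tend to $2$, we have $\nu\to1$. Set $t_1=t_4=2$, and define $t_2=t_3$ by $G(t_2)=\nu G(2)$. Both inequalities on $H$ now hold. Raising $t_3$ and $t_4$ slightly preserves them and gives the two inequalities on $t$. All $t_i$ tend to $2$.

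\emph{Step 3: positivity.} For each point $a$ introduced so far, we add two points $p,p'$ with
\[
a<_1p,\quad a<_3p,\quad p<_2a,\qquad\qquad a<_1p',\quad a<_3p',\quad p'<_4a.
\]
In any solution, we have $0<1+t_a<1+t_p$ and
\[
\frac{s_a}{1+t_p}<\frac{s_p}{1+t_p}<\frac{s_a}{1+t_a},
\]
so $s_a>0$. Symmetrically, $p'$ forces $t_a>0$. This justifies the assumption in Step~2. Conversely, if $a$ has positive coordinates, we obtain $p$ from $a$ by raising $t$ slightly and then raising $s$ by a much smaller amount. The point $p'$ is obtained symmetrically.
\end{proof}

\begin{lemma}\label{lem:gap}
From an instance of the problem in Theorem~\ref{thm:mnev}, one can compute in polynomial time a comparison system that is tightly solvable if the answer is yes, and has no solution if the answer is no.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:arithmetic}, it suffices to find an arithmetic system with this property. Points $(X_i,Y_i)$, $(X_j,Y_j)$, $(X_k,Y_k)$ form a counterclockwise triangle if and only if
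\begin{equation}\label{eq:ccw}
X_jY_i+X_kY_j+X_iY_k<X_iY_j+X_jY_k+X_kY_i.
\end{equation}
We use the variables $X_i,Y_i$ and one more variable $E$. For each given triple, we add variables $A_1,A_2,A_3,B_1,B_2,B_3,C$ and the constraints
\begin{gather*}
X_jY_i<EA_1,\qquad X_kY_j<EA_2,\qquad X_iY_k<EA_3,\\
EB_1<X_iY_j,\qquad EB_2<X_jY_k,\qquad EB_3<X_kY_i,\\
A_1+A_2<B_1+C,\qquad C+A_3<B_2+B_3.
\end{gather*}
The last row implies $A_1+A_2+A_3<B_1+B_2+B_3$, so every solution satisfies~\eqref{eq:ccw}.

Conversely, a point set with the required orientations can be shrunk and translated into any neighbourhood of $(2,2)$. Set $E=2$. Choose each $A_r$ slightly above its lower bound and each $B_r$ slightly below its upper bound. By~\eqref{eq:ccw}, we can then choose $C$ between $A_1+A_2-B_1$ and $B_2+B_3-A_3$. All these values are arbitrarily close to $2$.
\end{proof}

\section{Quadratic USOs Encode Comparison Systems}\label{sec:encode}

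We now assign to each comparison system $\Sigma$ a USO $o_\Sigma$. It is built from the following two quadratic polynomials over $GF(2)$:
\begin{align*}
g_+(\xi,\eta,y,y')&=1\oplus\xi\oplus\xi\eta\oplus y\oplus(y\oplus y')(\xi\oplus\eta),\\
g_-(\xi,\eta,y,y')&=g_+(\xi,\eta,y,y')\oplus(1\oplus\eta)(1\oplus y\oplus y').
\end{align*}
Their values are listed in Table~\ref{tab:test}.

\begin{table}[htbp]
\centering
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{$\eta=0$}&\multicolumn{2}{c}{$\eta=1$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
$(y,y')$&$\xi=0$&$\xi=1$&$\xi=0$&$\xi=1$\\
\midrule
$(0,0)$&$-\eps$&$\eps$&$-$&$-$\\
$(1,0)$&$+$&$+$&$-$&$+$\\
$(0,1)$&$-$&$-$&$+$&$-$\\
$(1,1)$&$\eps$&$-\eps$&$+$&$+$\\
\bottomrule
\end{tabular}
\caption{The sign $(-1)^{g_\eps(\xi,\eta,y,y')}$ for $\eps\in\{+,-\}$.}\label{tab:test}
\end{table}

\begin{definition}
The USO $o_\Sigma$ has the following dimensions, in this order. For a comparison $a<_\sigma a'$, we write $(\xi,\eta)$ for the local coordinates of $\sigma$.
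\begin{itemize}
\item The two \emph{frame dimensions} $1$ and $2$, with $f_1=f_2=0$.
\item A \emph{point dimension} $a$ for each point $a$ of $\Sigma$, with $f_a=0$.
\item A \emph{helper} $b$ for each comparison, with $f_b=\eta$.
\item Two \emph{tests} $k,k'$ for each comparison $a<_\sigma a'$. If $b$ is its helper, then
\[
f_k=g_+(\xi,\eta,x_a,x_b),\qquad f_{k'}=g_-(\xi,\eta,x_{a'},x_b).
\]
\end{itemize}
\end{definition}

The two tests will force the helper to lie between $a$ and $a'$ in the order of side $\sigma$. Note that tests influence no dimension, and that each test is influenced by exactly one point dimension and one helper.

\begin{observation}\label{obs:structure}
The orientation $o_\Sigma$ is a quadratic \matousek{} USO in which each dimension is influenced by at most four others. Each of the four faces obtained by fixing $x_1$ and $x_2$ is a realizable \matousek{} USO of degree one.
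\end{observation}

For the second claim, note that each column of Table~\ref{tab:test} depends on only one of $y,y'$. Once $x_1,x_2$ are fixed, each test is therefore influenced by a single dimension, and that dimension is not influenced at all. The influence relation is a forest of stars, so Theorem~\ref{thm:wg} applies.

\subsection{From Solutions to Realizations}

\begin{lemma}\label{lem:complete}
There is an absolute constant $\delta_0>0$ with the following property. Place the points of a comparison system $\Sigma$ so that all coordinates are within $\delta_0$ of $2$. Then some triangular instance realizes a USO that agrees with $o_\Sigma$ in all dimensions, except possibly in the tests of the violated comparisons.
\end{lemma}
\begin{proof}
We use Observation~\ref{obs:triangular}. Set $u_1=u_2=1$, so that all later dimensions may use arbitrary affine functions of $x_1,x_2$. For each point $a$, set $u_a=1+s_ax_1+t_ax_2$, which is positive.

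For the helper $b$ of a comparison $a<_\sigma a'$, set
\[
u_b=\beta+\xi-(2+\beta)\eta
\]
for some $\beta>0$. This is positive for $\eta=0$ and equals $\xi-2<0$ for $\eta=1$, as required. If the comparison is violated, we take $\beta=1$ and set $u_k=u_{k'}=1$. Otherwise, we choose $\beta$ with $\rho_\sigma(a)<1/\beta<\rho_\sigma(a')$.

It remains to treat a test $k$ of a satisfied comparison. Write $f_k=g_\eps(\xi,\eta,x_p,x_b)$, where $(p,\eps)$ is $(a,+)$ or $(a',-)$. In local coordinates, $u_p$ is a positive multiple of
\[
A=\alpha+\xi+(\tau-\alpha)\eta,\qquad\text{where }\alpha=\frac1{\rho_\sigma(p)},\quad \tau=\frac1{\rho_{\bar\sigma}(p)},
\]
and $\bar\sigma$ is the side opposite to $\sigma$. Let $\kappa=(2\alpha+1)/(2\beta+1)$. By the choice of $\beta$, the number $\kappa-1$ has sign $\eps$. We set
\[
u_k=\frac{\kappa-1}2\Big(\xi-\frac12\Big)-\Big(1+\frac\tau2\Big)\eta+x_pA-\kappa\,x_bu_b,
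\]
which has the form allowed by Observation~\ref{obs:triangular}.

For $\eta=0$, we have $A-\kappa u_b=(1-\kappa)(\xi-\frac12)$. Hence $u_k$ equals $\frac{\kappa-1}2(\xi-\frac12)$ if $(x_p,x_b)=(0,0)$, and the negative of this if $(x_p,x_b)=(1,1)$. This gives the four entries of Table~\ref{tab:test} that involve $\eps$.

For the other twelve entries, let $a$ and $a'$ tend to $(2,2)$. In the limit, $\beta=\alpha$, $\kappa=1$, and $\alpha,\tau\in\{\frac12,\frac32\}$. The values of $u_k$ become
\[
\begin{array}{c|cccc}
(x_p,x_b)&(0,0)&(1,0)&(0,1)&(1,1)\\\hline
\eta=0&&\alpha+\xi&-\alpha-\xi&\\
\eta=1&-1-\frac\tau2&\frac\tau2-1+\xi&1-\frac\tau2-\xi&1+\frac\tau2
\end{array}
\]
These values are non-zero and have the signs in Table~\ref{tab:test}. By continuity, the signs are correct whenever $a$ and $a'$ are close enough to $(2,2)$. There are only eight choices of $(\sigma,\eps)$, so one constant $\delta_0$ serves for all tests.
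\end{proof}

In particular, if $\Sigma$ is tightly solvable, then $o_\Sigma$ has a triangular realization.

\subsection{From Realizations to Solutions}

In this subsection, $(M,q)$ is an arbitrary realization of $o_\Sigma$. The matrix $M$ need not be triangular or sparse. We call the four vertices with $x_i=0$ for all $i>2$ the \emph{frame vertices}. For a side $\sigma$, let $x^0$ and $x^1$ be the frame vertices with $\eta=0$ and with $\xi=0$ and $\xi=1$, respectively. For $i>2$, define
\[
r_\sigma(i)=w_i(x^1)/w_i(x^0).
\]

\begin{lemma}\label{lem:test}
Let $k$ be a test for the side $\sigma$, with $f_k=g_\eps(\xi,\eta,x_a,x_b)$. Then $r_\sigma(b)-r_\sigma(a)$ has sign $\eps$.
\end{lemma}
\begin{proof}
Let $j$ be the frame dimension with $\xi=x_j$. We work on the face through $x^0$ spanned by $j,a,b$. On this face $\eta=0$, so $f_j=f_a=f_b=0$. By~\eqref{eq:signs}, the basic variables of $j,a,b$ are positive at all its vertices. The variable $w_k$ is basic throughout, and its signs are given by the left half of Table~\ref{tab:test}.

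Let $V$ be the vector space of all $(h,w,v)\in\R^{1+2n}$ such that $w+Mv=hq$ and, for every $i\notin\{j,a,b\}$, the variable of dimension $i$ that is non-basic at $x^0$ vanishes. We view the variables as linear functionals on $V$. The basic variables at $x^0$ are uniquely determined by $h$ and the non-basic ones, and these can be chosen freely. Hence $h,v_j,v_a,v_b$ form a basis of the dual space $V^*$. Let $D$ be the determinant on $V^*$ with $D(h,v_j,v_a,v_b)=1$.

Let $P^\xi_{yy'}\in V$ be the candidate solution at the vertex $(x_j,x_a,x_b)=(\xi,y,y')$ of our face, with $h=1$. For $\varphi,\psi\in V^*$, write
\[
[\varphi,\psi]_{yy'}=\varphi(P^0_{yy'})\,\psi(P^1_{yy'})-\varphi(P^1_{yy'})\,\psi(P^0_{yy'}).
\]
Since $v_j(P^0_{yy'})=0<v_j(P^1_{yy'})$, the bracket $[\varphi,v_j]_{yy'}$ has the sign of $\varphi(P^0_{yy'})$. In particular $[h,v_j]_{yy'}>0$, so $P^0_{yy'}$ and $P^1_{yy'}$ span a plane. If two functionals $\chi,\chi'$ vanish on this plane, then $D(\varphi,\psi,\chi,\chi')$ is an alternating form that depends only on the restrictions of $\varphi,\psi$ to the plane. There are thus constants $c_{00},c_{10},c_{11}$ with
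\begin{align*}
D(\varphi,\psi,v_a,v_b)&=c_{00}[\varphi,\psi]_{00},\\
D(\varphi,\psi,w_a,v_b)&=c_{10}[\varphi,\psi]_{10},\\
D(\varphi,\psi,w_a,w_b)&=c_{11}[\varphi,\psi]_{11}.
\end{align*}
Taking $(\varphi,\psi)=(h,v_j)$ shows that $c_{00}>0$. Exchanging two arguments of $D$ gives
\[
c_{00}[w_a,v_j]_{00}=-c_{10}[v_a,v_j]_{10},\qquad c_{10}[w_b,v_j]_{10}=-c_{11}[v_b,v_j]_{11}.
\]
These four brackets are positive, so $c_{10}<0$ and $c_{11}>0$.

Any five elements of $V^*$ satisfy Cramer's identity. In our case, it reads
\begin{align*}
D(w_a,w_b,v_a,v_b)\,w_k={}&D(w_k,w_b,v_a,v_b)\,w_a+D(w_a,w_k,v_a,v_b)\,w_b\\
&+D(w_a,w_b,w_k,v_b)\,v_a+D(w_a,w_b,v_a,w_k)\,v_b.
\end{align*}
We evaluate it at $P=P^0_{10}$, where $w_a=v_b=0$. Since $D(w_a,w_b,w_k,v_b)=D(w_k,v_b,w_a,w_b)$, we obtain
\[
c_{00}[w_a,w_b]_{00}\,w_k(P)=c_{00}[w_a,w_k]_{00}\,w_b(P)+c_{11}[w_k,v_b]_{11}\,v_a(P).
\]
The numbers $w_k(P)$, $w_b(P)$, and $v_a(P)$ are positive. By the first and last rows of Table~\ref{tab:test}, both brackets on the right have sign $\eps$. So $\eps$ is also the sign of
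\[
[w_a,w_b]_{00}=w_a(x^0)\,w_b(x^0)\,\big(r_\sigma(b)-r_\sigma(a)\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sound}
If $(M,q)$ realizes $o_\Sigma$, then $\Sigma$ has a solution. Each coordinate of this solution is obtained from entries of $M$ and $q$ by a bounded number of arithmetic operations.
\end{lemma}
\begin{proof}
We identify the frame vertices with $x\in\{0,1\}^2$. The four vectors $(1,v_1(x),v_2(x))\in\R^3$ satisfy a non-trivial relation
\[
\sum_{x\in\{0,1\}^2}(-1)^{x_1+x_2}\,\lambda_x\cdot\big(1,v_1(x),v_2(x)\big)=0.
\]
At the frame vertices, $w_i=q_i-M_{i1}v_1-M_{i2}v_2$ for every $i$. The values of each $w_i$ therefore satisfy the same relation. For $w_1$, $w_2$, and $v_1$, it reads
\begin{gather*}
\lambda_{00}w_1(0,0)=\lambda_{01}w_1(0,1),\qquad \lambda_{00}w_2(0,0)=\lambda_{10}w_2(1,0),\\
\lambda_{10}v_1(1,0)=\lambda_{11}v_1(1,1).
\end{gather*}
The six values of variables appearing here are positive by~\eqref{eq:signs}. So all $\lambda_x$ have the same non-zero sign. We may take $\lambda_{00}=1$, and these equations then determine the others.

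For a point $a$, the function $\ell_a(x)=\lambda_xw_a(x)$ is positive on $\{0,1\}^2$, and its alternating sum vanishes. Hence it is affine, and we can write $\ell_a=q_a(1+s_ax_1+t_ax_2)$ with $s_a,t_a>-1$. Computing $s_a,t_a$ involves only $q_i,M_{i1},M_{i2}$ for $i\in\{1,2,a\}$, and it takes a bounded number of operations. By~\eqref{eq:rho},
\[
1+\rho_\sigma(a)=\frac{\lambda_{x^1}}{\lambda_{x^0}}\,r_\sigma(a).
\]
For a comparison $a<_\sigma a'$ with helper $b$, Lemma~\ref{lem:test} gives $r_\sigma(a)<r_\sigma(b)<r_\sigma(a')$. We conclude that $\rho_\sigma(a)<\rho_\sigma(a')$.
\end{proof}

\subsection{Small Faces and the Holt-Klee Condition}

Lemmas~\ref{lem:gap}, \ref{lem:complete}, and~\ref{lem:sound} already prove hardness. We now make sure that neither small faces nor the Holt-Klee condition reveal the answer. For $R\geq1$, let $\Sigma_R$ arise from $\Sigma$ by replacing each comparison $a<_\sigma a'$ with a \emph{chain}
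\[
a=p_0<_\sigma p_1<_\sigma\dots<_\sigma p_R=a'
\]
through $R-1$ new points. Every solution of $\Sigma_R$ restricts to a solution of $\Sigma$. Conversely, by the intermediate value theorem, a solution of $\Sigma$ extends to $\Sigma_R$ with the new points on the segment from $a$ to $a'$. So $\Sigma_R$ is tightly solvable whenever $\Sigma$ is.

\begin{lemma}\label{lem:local}
For every $\Sigma$, each face of $o_{\Sigma_R}$ whose spanning dimensions include fewer than $R$ tests is realizable.
\end{lemma}
\begin{proof}
Each chain contains a comparison $p_i<_\sigma p_{i+1}$ neither of whose tests spans the face. Place all points of $\Sigma$ at $(2,2)$, and let $\delta>0$ be small. Place $p_l$ so that
\[
\rho_\sigma(p_l)=\begin{cases}\rho_\sigma(2,2)+l\delta&\text{if }l\leq i,\\ \rho_\sigma(2,2)-(R-l)\delta&\text{if }l>i.\end{cases}
\]
This is possible arbitrarily close to $(2,2)$, since $\rho_\sigma$ is continuous and strictly increasing in $s$ or in $t$. Only the selected comparisons are violated. By Lemma~\ref{lem:complete}, our face is also a face of a realizable USO.
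\end{proof}

The cyclically shifted paths in the next proof are a standard tool; compare~\cite[Theorem~3.4]{fgks14}.

\begin{lemma}\label{lem:hk}
For every $\Sigma$ and every $R\geq6$, the USO $o_{\Sigma_R}$ is strongly Holt-Klee.
\end{lemma}
\begin{proof}
Reverse the edges in an arbitrary set of dimensions. This only adds constants to the $f_i$. We show by induction on $d$ that every $d$-dimensional face $F$ has $d$ internally disjoint paths from source to sink. Let $K$ be the number of tests spanning $F$. If $K\leq5$, then $F$ was realizable before the reversal by Lemma~\ref{lem:local}, and we are done. So let $K\geq6$.

Since a test $k$ influences nothing, the two facets $x_k=0$ and $x_k=1$ of $F$ are oriented identically. If the source and the sink lie in the same one, that facet contains $d-1$ paths by induction. A further path crosses to the other facet, follows a copy of one of these paths, and crosses back at the sink. We may thus assume that the source and the sink differ in all $K$ tests.

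Let $I$ be the set of the other $m=d-K$ dimensions spanning $F$. They carry the same USO $U$ for all values of the test coordinates. We write vertices of $F$ as pairs in $\{0,1\}^I\times\{0,1\}^K$. After mirroring coordinates, the source is $(\mathbf0,\mathbf0)$ and the sink is $(\omega,\mathbf1)$, where $\mathbf0$ and $\omega$ are the source and the sink of $U$.

Assume that there are no $d$ internally disjoint paths. The source and the sink are not adjacent. By Menger's theorem, some set $C$ of at most $d-1$ other vertices meets all directed paths between them.

\emph{The set $C$ contains $2K$ vertices that project to $\mathbf0$ or $\omega$.} Let $k$ be one of the $K$ tests, and let $e_k$ be its unit vector. The facet $x_k=1$ has source $(\mathbf0,e_k)$. By induction, it contains $d-1$ internally disjoint paths from there to the sink. If $(\mathbf0,e_k)\notin C$, then $C$ meets the interior of each of these paths, and so $C$ lies entirely in this facet. But then we can avoid $C$ by walking in the facet $x_k=0$ to $(\omega,\mathbf1-e_k)$, and from there to the sink. Hence $(\mathbf0,e_k)\in C$, and symmetrically $(\omega,\mathbf1-e_k)\in C$. These $2K$ vertices are distinct. Therefore at most
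\begin{equation}\label{eq:budget}
d-1-2K=m-K-1\leq m-7
\end{equation}
vertices of $C$ project to a vertex of $U$ other than $\mathbf0$ and $\omega$. In particular, $m\geq7$.

Call a directed path from $\mathbf0$ to $\omega$ in $U$ \emph{good} if its first and last edges lie in two different point dimensions, or in two different helpers.

\emph{There are at least $m-6$ internally disjoint good paths.} Let $I_1\subseteq I$ be the set of helpers that are influenced by a frame dimension in $I$, and let $I_0=I\setminus I_1$. Note that $I_0\neq\emptyset$. Edges of $U$ in a dimension of $I_0$ always point from $0$ to $1$. An edge in a helper of $I_1$ does so exactly if the frame coordinate influencing it is $0$. Thus $\omega$ is $1$ on $I_0$ and $0$ on $I_1$.

Order $I_0$ cyclically, listing first its frame dimensions, then its point dimensions, and then its helpers. For each $i\in I_0$, take the path that flips all of $I_0$ in this cyclic order, starting with $i$. Its interior vertices are the proper cyclic intervals beginning at $i$, so these paths are internally disjoint. The path for $i$ ends with the predecessor of $i$. It is good unless $i$ is a frame dimension, the first point dimension, or the first helper. We obtain at least $|I_0|-4$ good paths.

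If $|I_1|\geq3$, order $I_1$ cyclically too. For each $b\in I_1$ with successor $b'$, take the path that flips $b$, then $b'$, then all of $I_0$, then $b$ again, and finally $b'$ again. This path is directed and good. The support of each of its interior vertices is $\{b\}$, or is $I_0\cup\{b'\}$, or meets $I_1$ in $\{b,b'\}$. So these paths are internally disjoint from each other and from the previous ones. Whatever the size of $I_1$, we gain at least $|I_1|-2$ good paths, and we have at least $m-6$ in total.

By~\eqref{eq:budget}, the interior of some good path avoids the projection of $C$. We lift this path to $F$, starting at the source. At its first interior vertex, we flip all tests that are not influenced by the dimension of the first edge. Their edges point from $0$ to $1$, as they do at the source. At its last interior vertex, we flip the remaining tests. Each test is influenced by only one point dimension and one helper, so these tests are not influenced by the dimension of the last edge. Their edges therefore point from $0$ to $1$, as they do at the sink. We have found a directed path from the source to the sink that avoids $C$, a contradiction.
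\end{proof}

\section{The Characterization Does Not Extend to Degree Two}

We can now combine the lemmas into our main result.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$. It is $\ER$-hard to decide whether an $n$-dimensional quadratic \matousek{} USO, given by its polynomials, is realizable. This holds even for USOs with all of the following properties:
\begin{enumerate}
\item[(i)] each dimension is influenced by at most four others;
\item[(ii)] each of the four faces obtained by fixing $x_1,x_2$ is a realizable \matousek{} USO of degree one;
\item[(iii)] every face of dimension at most $n^{1-\gamma}$ is realizable;
\item[(iv)] the USO is strongly Holt-Klee.
\end{enumerate}
Under the same restrictions, it is $\ER$-hard to decide whether the USO is a D-cube, and whether it is an LP-orientation.
\end{theorem}
\begin{proof}
Let $\Sigma$ be the system from Lemma~\ref{lem:gap}, with $p$ points and $m$ comparisons. Let $c=2+p+4m$ and $R=6c^{\lceil1/\gamma\rceil}$. We output $o_{\Sigma_R}$. Its dimension is $n=2+p+m(R-1)+3mR\leq cR$, so this takes polynomial time.

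Properties (i) and (ii) hold by Observation~\ref{obs:structure}. Since $n^{1-\gamma}\leq cR^{1-\gamma}<R$, Lemma~\ref{lem:local} gives (iii). Lemma~\ref{lem:hk} gives (iv).

For a yes-instance, $\Sigma_R$ is tightly solvable. By Lemmas~\ref{lem:complete} and~\ref{lem:subclasses}, the USO is realizable, a D-cube, and an LP-orientation. For a no-instance, $\Sigma_R$ has no solution. By Lemma~\ref{lem:sound}, the USO is not realizable, and so it belongs to neither subclass.
\end{proof}

The next two results need no complexity assumption. The first contrasts with the two forbidden $3$-dimensional faces of degree one.

\begin{theorem}\label{thm:minimal}
There are strongly Holt-Klee quadratic \matousek{} USOs of arbitrarily large dimension that are not realizable, although all their proper faces are.
\end{theorem}
\begin{proof}
Let $\Sigma$ consist of the comparisons $a<_1a'$ and $a'<_1a$, and let $R\geq6$. By Lemma~\ref{lem:sound}, $o_{\Sigma_R}$ is not realizable. Take an inclusion-minimal non-realizable face. It is a quadratic \matousek{} USO, it is strongly Holt-Klee by Lemma~\ref{lem:hk}, and it has dimension at least $R$ by Lemma~\ref{lem:local}.
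\end{proof}

The second contrasts with Remark~\ref{rem:linear}. Its proof uses repeated squaring, as does the corresponding result for order types by Goodman, Pollack, and Sturmfels~\cite{gps89}.

\begin{theorem}\label{thm:bits}
For every sufficiently large $n$, there is a realizable $n$-dimensional quadratic \matousek{} USO such that every rational realization has an entry whose numerator or denominator has $2^{\Omega(n)}$ bits.
\end{theorem}
\begin{proof}
Consider the arithmetic system with the constraints $E\cdot E<E\cdot A_i$ for $0\leq i\leq N$, the constraints $A_0+B<E+E$ and $E+C<B+B$, and, for $0\leq i<N$,
\[
E+E<A_i+B_i,\qquad A_iB_i<EC_i,\qquad A_{i+1}+C_i<E+E.
\]
In a solution, write $A_i=E(1+\delta_i)$, so that $\delta_i>0$. From $0<C<2B-E<E(1-2\delta_0)$, we get $\delta_0<\frac12$. The displayed constraints give in turn $B_i>E(1-\delta_i)$, then $C_i>E(1-\delta_i^2)$, and then $\delta_{i+1}<\delta_i^2$. Hence $0<\delta_N<2^{-2^N}$.

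The system is tightly solvable: take $E=2$, a small $\delta_0>0$, and $\delta_{i+1}=\delta_i^2/2$, and choose the other variables close to the bounds just derived. Lemma~\ref{lem:arithmetic} turns it into a tightly solvable comparison system $\Sigma$ with $O(N)$ points and comparisons. We choose $N=\Theta(n)$ so that $o_\Sigma$ has dimension at most $n$, and add unused points until the dimension is $n$. By Lemma~\ref{lem:complete}, $o_\Sigma$ is realizable.

Assume that all numerators and denominators in some rational realization have at most $L$ bits. Lemmas~\ref{lem:sound} and~\ref{lem:arithmetic} then give a solution of the arithmetic system in which $\delta_N=A_N/E-1$ is a fraction with $O(L)$ bits. Thus $\delta_N\geq2^{-O(L)}$, and so $L=\Omega(2^N)$.
\end{proof}

\section{Conclusion}

For triangular outmaps over $GF(2)$, realizability becomes hard between degree one and degree two. In degree one, it is decided by the $3$-dimensional faces, and small integers suffice for a realization. In degree two, it is $\ER$-hard even for strongly Holt-Klee USOs, there are infinitely many minimal obstructions, and rational realizations can need exponentially many bits.

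We have proved hardness only. A realization must satisfy exponentially many sign conditions, and we do not know whether the quadratic problem lies in $\ER$. We also do not know whether it stays hard when each dimension is influenced by at most three others. Finally, it would be interesting to know whether hardness persists for the quadratic \matousek{} USOs that come from extensions of P-matroids.

\end{document}
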